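\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\begin{document}

\title{A One-Step Proof of the Convergence Estimate for Mirror Descent with a Functional Constraint and Non-Standard Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This note concerns the partial adaptive Mirror Descent algorithm of Stonyakin and Titov for convex problems with a Lipschitz functional constraint and a possibly non-Lipschitz objective. We give a short self-contained proof of their main estimate, for an arbitrary norm and with the same number of iterations. The proof examines a single step, the one at which the Bregman divergence to the solution drops least. It also identifies a boundary case in which the strict inequality of the original statement can become an equality. Estimates for the objective and for the restarted method are then derived.
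\end{abstract}

\section{Introduction}

Convex problems with a non-smooth constraint are often solved by switching between subgradients of the objective (productive steps) and of the constraint (non-productive steps). The scheme is due to Polyak \cite{Polyak}, and its non-Euclidean form goes back to \cite{NY}; see also \cite{JN}. Following Nesterov \cite{Nesterov}, one can normalize the subgradients of the objective and so cover objectives that are not Lipschitz-continuous, such as a maximum of convex quadratics. An adaptive Mirror Descent algorithm of this kind was given in (\cite{BDGST}, item 3.3). Stonyakin and Titov \cite{ST} proposed a version which does not compute the norms of subgradients of the constraint. Their main result is its convergence estimate (\cite{ST}, Theorem 2).

The proofs in \cite{ST,SAT} and those of the closest variants (\cite{BDGST}, Theorem 5; \cite{SSGT}, Theorem 3.2) share one plan. They derive an estimate for each type of step, add these estimates over the two index sets, and eliminate the number of non-productive steps. This bounds an average over the productive steps, and it remains to check that the average is not taken over the empty set. A summation over two index sets is also used for the related method in (\cite{Nesterov24}, Theorem 3).

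We choose one step first, by the pigeonhole principle, and estimate only that step. A single inequality shows both that it is productive and that it has the required accuracy. Thus the two sums, the counting of steps of each type and the separate non-emptiness argument are not needed. We do not quote the usual Mirror Descent lemma either: the one line of it that we need is part of the proof.

The simplification lies in the arrangement of the argument, and its ingredients are classical. Inequality \eqref{eq:min} below is the three-point inequality of Chen and Teboulle \cite{CT}. The principle that the distance to a solution cannot drop by a fixed amount too many times underlies the perceptron bound \cite{Novikoff} and the proof by contradiction for the Euclidean switching method in (\cite{Nesterov}, Section 3.2). Our choice of the step is the direct form of that principle.

Section 2 fixes the notation. Section 3 contains the main theorem, its proof and the resulting bound for the objective. Section 4 treats restarts for strongly convex problems, where the iteration count stated in \cite{ST} needs a correction.

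\section{The Constrained Problem and the Proximal Setup}

Let $X$ be a closed convex subset of a finite-dimensional normed space $(E,\|\cdot\|)$, and let $\|\cdot\|_*$ denote the dual norm. For convex subdifferentiable $f,g:X\to\mathbb{R}$, fix a solution $x_*$ of the problem
\begin{equation}\label{eq:problem}
f(x)\to\min,\qquad x\in X,\quad g(x)\le 0.
\end{equation}
We write $\nabla f(x)$ and $\nabla g(x)$ for the subgradients used by the method. As in \cite{ST}, the Lipschitz condition on $g$ is used in the form $\|\nabla g(x)\|_*\le M_g$, where $M_g>0$.

The prox-function $d:X\to\mathbb{R}$ is continuously differentiable and $1$-strongly convex, so that its Bregman divergence satisfies
\[
V(x,u):=d(u)-d(x)-\langle\nabla d(x),u-x\rangle\ge\tfrac12\|u-x\|^2 .
\]
With the usual normalization $\min_X d=0$, let $\Theta_0>0$ satisfy $d(x_*)\le\Theta_0^2$. For $x\in X$ and $q\in E^*$ put
\[
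\mathrm{Mirr}_x(q)=\arg\min_{u\in X}\{\langle q,u\rangle+V(x,u)\}.
\]

Suppose that $\psi-d$ is affine and $y$ minimizes $\psi$ on $X$. Then, for all $u\in X$,
\begin{equation}\label{eq:min}
\psi(u)-\psi(y)=V(y,u)+\langle\nabla\psi(y),u-y\rangle\ge V(y,u).
\end{equation}
Indeed, an affine term does not change the Bregman divergence, and the derivative of $\psi$ at its minimizer $y$ towards $u$ is non-negative.

\section{One-Step Analysis of the Partial Adaptive Mirror Descent Algorithm}

Accuracy is measured by the quantity from \cite{Nesterov},
\[
v_f(x,x_*)=\frac{\langle\nabla f(x),x-x_*\rangle}{\|\nabla f(x)\|_*},
\]
with $v_f(x,x_*)=0$ when $\nabla f(x)=0$. Algorithm \ref{alg:md} is Algorithm 2 of \cite{ST}, written in terms of the step vectors $q_k$.

\begin{algorithm}
\caption{Partial Adaptive Mirror Descent \cite{ST}}
\label{alg:md}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon$, $M_g$, $X$, $d(\cdot)$, number of steps $N$
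\STATE $x^0\leftarrow\arg\min_{x\in X}d(x)$, \ $I\leftarrow\emptyset$
\FOR{$k=0,\ldots,N-1$}
\IF{$g(x^k)\le\varepsilon$}
\STATE $q_k\leftarrow\frac{\varepsilon}{M_g\|\nabla f(x^k)\|_*}\nabla f(x^k)$, or $q_k\leftarrow0$ if $\nabla f(x^k)=0$
\STATE add $k$ to $I$ (productive step)
\ELSE
\STATE $q_k\leftarrow\frac{\varepsilon}{M_g^2}\nabla g(x^k)$ (non-productive step)
\ENDIF
\STATE $x^{k+1}\leftarrow\mathrm{Mirr}_{x^k}(q_k)$
\ENDFOR
\ENSURE $\bar x$, a point with the least value of $f$ among $x^k$, $k\in I$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\varepsilon>0$, and run Algorithm \ref{alg:md} with
$N=\lceil 2M_g^2\Theta_0^2/\varepsilon^2\rceil$. Then $I\ne\emptyset$ and
\begin{equation}\label{eq:main}
\min_{k\in I}v_f(x^k,x_*)\le\frac{\varepsilon}{M_g}.
\end{equation}
The inequality is strict unless both $x^N=x_*$ and $N=2M_g^2\Theta_0^2/\varepsilon^2$.
\end{theorem}

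\begin{proof}
Put $r=\varepsilon/M_g$ and $V_k=V(x^k,x_*)$. Every step has $\|q_k\|_*\le r$.

1) By \eqref{eq:min} with $\psi=d$,
\begin{equation}\label{eq:total}
V_0-V_N\le V_0\le\Theta_0^2\le Nr^2/2 .
\end{equation}
Fix $k<N$ for which the drop $V_k-V_{k+1}$ is smallest. This drop is at most $r^2/2$.

2) The point $x^{k+1}$ minimizes $\psi(u)=\langle q_k,u-x_*\rangle+V(x^k,u)$ on $X$, and $\psi(x_*)=V_k$. With $s=\langle q_k,x^k-x_*\rangle$ and $t=\|x^{k+1}-x^k\|$, inequality \eqref{eq:min} gives
\begin{equation}\label{eq:chain}
\frac{r^2}{2}\ \ge\ V_k-V_{k+1}\ \ge\ \psi(x^{k+1})\ \ge\ s-rt+\frac{t^2}{2}\ \ge\ s-\frac{r^2}{2}.
\end{equation}

3) Thus $s\le r^2$. A non-productive step would have
$s\ge\frac{\varepsilon}{M_g^2}\bigl(g(x^k)-g(x_*)\bigr)>r^2$.
So $k\in I$ and $v_f(x^k,x_*)=s/r\le r$.

If $x^N\ne x_*$ or $N>2\Theta_0^2/r^2$, then the first or the last inequality in \eqref{eq:total} is strict. So is the first inequality in \eqref{eq:chain}, and $s<r^2$. \qed
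\end{proof}

\begin{remark}
In \cite{ST}, inequality \eqref{eq:main} is stated as strict in all cases, but the exception cannot be removed. Take the Euclidean space $X=\mathbb{R}^n$ with basis $e_1,\ldots,e_n$, and
\[
d(u)=\tfrac12\|u\|^2,\qquad f(u)=\max_{1\le i\le n}\frac{(u_i-1)^2}{i},\qquad g(u)=u_1-1 .
\]
Then $x_*=(1,\ldots,1)$. For $\varepsilon=M_g=1$ and $\Theta_0^2=n/2$ we get $N=n$, $x^k=e_1+\cdots+e_k$ and $q_k=-e_{k+1}$. Hence $v_f(x^k,x_*)=1=\varepsilon/M_g$ for every $k<N$. If the last point $x^N$ is also admitted to the minimum whenever $g(x^N)\le\varepsilon$, then Theorem \ref{th:main} gives the strict inequality in all cases, because $v_f(x_*,x_*)=0$.
\end{remark}

\begin{remark}
The proof also covers the adaptive method of (\cite{BDGST}, item 3.3). There $q_k=\varepsilon\nabla f(x^k)/\|\nabla f(x^k)\|_*$ on productive steps and $q_k=\varepsilon\nabla g(x^k)/\|\nabla g(x^k)\|_*^2$ on the others. Put $r_k=\varepsilon$ and $r_k=\varepsilon/\|\nabla g(x^k)\|_*$, respectively. The stopping rule reads $\Theta_0^2\le\sum_{k<N}r_k^2/2$, so $V_k-V_{k+1}\le r_k^2/2$ for some $k$. Now \eqref{eq:chain} gives $s\le r_k^2$, while a non-productive step has $s>r_k^2$. Hence $k\in I$ and $v_f(x^k,x_*)\le\varepsilon$.
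\end{remark}

To pass to values of the objective we use an argument of Nesterov (\cite{Nesterov}, Lemma 3.2.1; \cite{Nesterov24}, Lemma 1).

\begin{corollary}\label{cor:value}
Let $f$ be convex on $E$, with subgradients taken on $E$, and let $r=\varepsilon/M_g$. Under the conditions of Theorem \ref{th:main},
\begin{equation}\label{eq:ball}
g(\bar x)\le\varepsilon,\qquad f(\bar x)\le\max\{f(u):u\in E,\ \|u-x_*\|\le r\}.
\end{equation}
In particular, let $f=\max_{1\le i\le m}f_i$, where each $f_i$ has an $L$-Lipschitz gradient on $E$ and $\|\nabla f_i(x_*)\|_*\le G$. Then
\begin{equation}\label{eq:smooth}
f(\bar x)-f(x_*)\le Gr+\tfrac12Lr^2 .
\end{equation}
\end{corollary}

\begin{proof}
The bound on $g$ holds at all productive points. Take $k\in I$ with $v_f(x^k,x_*)\le r$ and a unit vector $e$ with $\langle\nabla f(x^k),e\rangle=\|\nabla f(x^k)\|_*$. By convexity,
\[
f(x_*+re)-f(x^k)\ge\|\nabla f(x^k)\|_*\bigl(r-v_f(x^k,x_*)\bigr)\ge0 .
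\]
Since $f(\bar x)\le f(x^k)$, this proves \eqref{eq:ball}. Estimate \eqref{eq:smooth} follows from
$f_i(x_*+re)\le f_i(x_*)+Gr+\frac12Lr^2$. \qed
\end{proof}

\begin{remark}
Unlike Theorem \ref{th:main}, the corollary makes assumptions on $f$ outside $X$, because $x_*+re$ may lie there. Lemma 2 of \cite{ST} bounds $f(y)$ by the maximum of $f$ over only those points of $X$ within distance $v_f(y,x_*)$ of $x_*$, and this can fail. For example, in the Euclidean plane take $X=\mathbb{R}\times\{0\}$, $f(u)=u_1^2+u_2$, $x_*=0$ and $y=(1,0)$. Then $f(y)=1$, while that maximum is $4/5$.
\end{remark}

\section{On Restarts of the Algorithm for Strongly Convex Problems}

Let $f=\max_i f_i$ be as in Corollary \ref{cor:value}, and let $f$ and $g$ be $\mu$-strongly convex on $X$, $\mu>0$. The prox-function will be shifted and rescaled, so we take it to be defined on $E$, with $\min_E d=d(0)=0$ and $d(u)\le\Theta_0^2$ for $\|u\|\le1$. A point $x_0\in X$ with $\|x_0-x_*\|\le R_0$ is given.

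The next lemma is known. In (\cite{BDGST}, Lemma 2) it is proved by a case analysis of Lagrange multipliers. We use instead the standard max-function of a constrained problem (see \cite{Nesterov}, Section 2.3).

\begin{lemma}\label{lem:growth}
For all $x\in X$,
\[
\frac{\mu}{2}\|x-x_*\|^2\le F(x):=\max\{f(x)-f(x_*),\,g(x)\}.
\]
\end{lemma}

\begin{proof}
Since $x_*$ solves \eqref{eq:problem}, we have $F\ge0$ on $X$ and $F(x_*)=0$. A maximum of $\mu$-strongly convex functions is $\mu$-strongly convex, so for $0<t<1$
\[
0\le F\bigl(x_*+t(x-x_*)\bigr)\le tF(x)-\frac{\mu}{2}t(1-t)\|x-x_*\|^2 .
\]
Divide by $t$ and let $t\to0$. \qed
\end{proof}

As in \cite{ST}, let $\varphi$ be the inverse of the increasing function
\[
\tau(\delta)=\max\{G\delta+\tfrac12L\delta^2,\ M_g\delta\},\qquad\delta\ge0,
\]
and put $R_p^2=2^{-p}R_0^2$ and $\varepsilon_p=\mu R_p^2/2$. Algorithm \ref{alg:restart} is the restart scheme of \cite{ST}, with the inner accuracy and the scaling chosen to match Corollary \ref{cor:value}.

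\begin{algorithm}
\caption{Restarts of Algorithm \ref{alg:md}}
\label{alg:restart}
\begin{algorithmic}[1]
\REQUIRE $0<\varepsilon<\mu R_0^2/2$, \ $\widehat p=\lceil\log_2(\mu R_0^2/(2\varepsilon))\rceil$
\FOR{$p=1,\ldots,\widehat p$}
\STATE $d_p(x)\leftarrow R_{p-1}^2\,d\bigl((x-x_{p-1})/R_{p-1}\bigr)$
\STATE $N_p\leftarrow\lceil2\Theta_0^2R_{p-1}^2/\varphi^2(\varepsilon_p)\rceil$
\STATE $x_p\leftarrow$ output of $N_p$ steps of Algorithm \ref{alg:md} with accuracy $M_g\varphi(\varepsilon_p)$ and prox-function $d_p$
\ENDFOR
\ENSURE $x_{\widehat p}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:restart}
The output of Algorithm \ref{alg:restart} satisfies
\[
f(x_{\widehat p})-f(x_*)\le\varepsilon,\qquad g(x_{\widehat p})\le\varepsilon,\qquad
\|x_{\widehat p}-x_*\|^2\le\frac{2\varepsilon}{\mu},
\]
and the total number of Mirror Descent steps is at most
\begin{equation}\label{eq:count}
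\widehat p+\sum_{p=1}^{\widehat p}\frac{2\Theta_0^2R_{p-1}^2}{\varphi^2(\varepsilon_p)} .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\|x_{p-1}-x_*\|\le R_{p-1}$, which is true for $p=1$. The function $d_p$ is $1$-strongly convex, has minimum $0$ at $x_{p-1}$, and satisfies $d_p(x_*)\le\Theta_0^2R_{p-1}^2$. Corollary \ref{cor:value} with $r=\varphi(\varepsilon_p)$ gives $F(x_p)\le\tau(r)=\varepsilon_p$. Lemma \ref{lem:growth} then gives $\|x_p-x_*\|^2\le2\varepsilon_p/\mu=R_p^2$. By induction, both bounds hold for all $p\le\widehat p$. Finally, $\varepsilon_{\widehat p}\le\varepsilon$, and $\sum_pN_p$ does not exceed \eqref{eq:count}. \qed
\end{proof}

\begin{remark}
Theorem 3 of \cite{ST} states \eqref{eq:count} with $M_g^2$ in place of $R_{p-1}^2$. That bound follows from \eqref{eq:count} when $R_0\le M_g$, but it does not hold in general. Take $X=[-1,1]$, $d(x)=x^2/2$, $\Theta_0^2=1/2$, $f(x)=\lambda(x-1)^2$, $g=f-\lambda$, $x_0=0$, $R_0=1$ and $\varepsilon=\lambda/2$. Then $\mu=L=2\lambda$, $G=0$, $M_g=4\lambda$, $\widehat p=1$ and $\varphi(\varepsilon_1)=1/8$. The bound of \cite{ST} equals $1+1024\lambda^2$, which allows only one step when $0<\lambda<1/32$. After one step Algorithm \ref{alg:md} returns $x_0$, whereas $|x_0-x_*|^2=1>2\varepsilon/\mu$.
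\end{remark}

\end{document}
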